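\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\IA}{\mathbb{A}}
\newcommand{\T}{{\intercal}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CL}{\mathcal{L}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}
\title{A Uniformly Well-Conditioned Direct Parallel-in-Time Method for\\ Inverse Space-Dependent Source Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Direct parallel-in-time solvers for recovering a source $q(t)f(x)$ from data at time $T$ diagonalize a time discretization matrix. The available bound on the condition number of this diagonalization covers the heat equation with constant $q$, and it grows quadratically with the number $n$ of time steps. We show that the growth can be removed. For a time derivative of order $\gamma\in(1/2,2)$ and any $q$ of bounded variation with $q(0)q(T)\ne0$, we construct a regularized method whose time matrix splits, for large $n$, into blocks of bounded size. The $2$-norm condition number of the splitting is bounded independently of $n$, the spatial mesh and the noise level. For $0<\gamma\le1/2$ the same holds in a discrete Sobolev norm. Backward Euler, BDF2 and suitable schemes of every order are covered. The blocks are scalar if $q$ is absolutely continuous and a characteristic function has only simple zeros, which we verify for constant $q$ and $0<\gamma\le1$. Conversely, if $\gamma>1/2$ and an absolutely continuous $q$ vanishes at exactly one endpoint, then no norm-convergent time discretization has both bounded blocks and a bounded condition number. For the heat equation with real-analytic $q\not\equiv0$, such a discretization exists exactly when $q$ vanishes to the same order at both endpoints. When the source is uniquely determined, the method attains the optimal convergence rate for any prescribed smoothness, up to discretization errors.
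\end{abstract}

\begin{keyword}
inverse source problem \sep time-fractional diffusion \sep quasi-reversibility \sep parallel-in-time \sep diagonalization \sep condition number \sep Mittag-Leffler function
\end{keyword}
\end{frontmatter}

\section{Introduction}

Fix $T>0$, an order $\gamma\in(0,2)$ and a bounded domain $\Omega\subset\mathbb R^d$, and write $\IA=-\Delta$ with homogeneous Dirichlet conditions. The inverse source problem (ISP) studied here asks for $f\in L^2(\Omega)$ such that
\begin{equation}\label{isp}
\left\{\begin{array}{ll}
\partial_t^\gamma u+\IA u=q(t)f, &\text{in }\Omega\times(0,T),\\
u(\cdot,0)=\phi,\quad u(\cdot,T)=g, &\text{in }\Omega.
\end{array}\right.
\end{equation}
Here $\partial_t^\gamma$ is the Caputo derivative, $\phi\in L^2(\Omega)$ is given, and $u_t(\cdot,0)=0$ is added if $\gamma>1$. Only a measurement $g_\delta$ with $\|g-g_\delta\|_2\le\delta$ is available. The known factor $q$ is a real function of bounded variation, normalized to be right-continuous on $[0,T)$ and left-continuous at $T$. We denote by $dq$ the measure with $dq([0,t])=q(t)$, which has the mass $q(0)$ at $t=0$ and no mass at $t=T$.

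Let $E_{\gamma,b}(z)=\sum_{l\ge0}z^l/\Gamma(\gamma l+b)$ and $E_\gamma=E_{\gamma,1}$. Separation of variables gives
\begin{equation}\label{chi}
g=E_\gamma(-T^\gamma\IA)\phi-\IA^{-1}\chi(-\IA)f,\qquad
\chi(\lambda):=\int_{[0,T]}E_\gamma\big(\lambda(T-t)^\gamma\big)\,dq(t)-q(T).
\end{equation}
We call the entire function $\chi$ the \emph{characteristic function}. The factor $\IA^{-1}$ makes the problem ill-posed. Standard remedies include the quasi-reversibility method \cite{DFY}, which perturbs the equation, and quasi-boundary value methods (QBVM) \cite{WW,WL}, which perturb the final condition. After discretization, both couple all time levels in one large nonsymmetric system.

Direct parallel-in-time (PinT) solvers, which go back to Maday and R{\o}nquist \cite{MR}, decouple such systems by diagonalizing the time discretization matrix. Their roundoff errors are governed by the condition number $\kappa(V)$ of the eigenvector matrix \cite{CSF}. For forward problems with $n$ time steps, a second-order scheme with $\kappa_2(V)=O(n^2)$ was found in \cite{LWWZ}. For backward heat conduction, a direct PinT QBVM was given in \cite{Liu}.

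The work closest to ours is that of Jiang, Liu and Wang \cite{JLW}, who treated \eqref{isp} with $\gamma=1$ and $q\equiv1$. They designed a parameterized QBVM whose backward Euler discretization is a Kronecker sum. For their parameter choice they proved $\kappa_1(V)=O(\delta^{1/2}n^2)$ and convergence rates up to $O(\delta^{1/2})$. They left variable $q$ and time-fractional equations open. For fractional ISPs, the structured solvers we know of are preconditioned iterations \cite{KNW,MSS,IKSTS,IS}.

In this paper we ask when a direct PinT solver for \eqref{isp} can be made as well conditioned on fine time grids as on coarse ones. The answer depends on how the source behaves at the two ends of the time interval.
\begin{enumerate}
\item If $q(0)q(T)\ne0$ and $\gamma>1/2$, the time matrix of our method splits into blocks of bounded size with $\kappa_2(V)=O(1)$, independently of $\delta$. Schemes of arbitrarily high order are allowed. For $\gamma\le1/2$ the bound holds in a discrete Sobolev norm, and $\kappa_2(V)=O(n^{1/2-\gamma+\epsilon})$ for any $\epsilon>0$ (Theorem \ref{main}). For $q\equiv1$ and $0<\gamma\le1$ the blocks are scalar (Corollary \ref{const}).
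\item If $\gamma>1/2$ and $q$ is absolutely continuous and vanishes at exactly one endpoint, then no norm-convergent time discretization has such a splitting (Theorem \ref{necessary}). For $\gamma=1$ and real-analytic $q\not\equiv0$, the exact criterion is that $q$ vanish to the same order at $0$ and at $T$ (Corollary \ref{balance}).
\item If $q(T)\neq0$ and $f$ is uniquely determined, the method attains the rate $\delta^{p/(p+2)}$ for any prescribed smoothness $p>0$, up to the time discretization error (Theorem \ref{rate}).
\end{enumerate}
The reason is that, at high temporal frequencies, the ISP resembles a time-periodic problem when $q(0)q(T)\ne0$. It resembles an initial or terminal value problem when one of these two numbers vanishes.

Several ingredients are known. For $\gamma=1$ and $q\equiv1$, our change of variables is the classical reduction to a nonlocal problem; see \cite{AA} and its references. Higher powers of $\IA$ were used to avoid saturation in, for example, \cite{WL}. The contour representation of time-stepping schemes comes from convolution quadrature \cite{Lubich,JZ}. The proof of Theorem \ref{main} is modeled on the theory of Riesz bases of exponentials and Mittag-Leffler functions \cite{Levin,Djrbashian} and of differential operators with integral boundary conditions \cite{Shkalikov}. That theory concerns continuous operators, whereas we need estimates that are uniform up to the grid frequency.

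Section \ref{secMethod} describes the method and the solver. Section \ref{secDiag} proves the uniform bound, and Section \ref{secNec} proves the converse. Section \ref{secConv} contains the convergence analysis, Section \ref{secEx} works out three examples, and Section \ref{secEnd} concludes.

\section{A quasi-reversibility method and its PinT implementation}\label{secMethod}

The method of \cite{JLW} replaces the final condition by $u(\cdot,T)+\beta(\alpha+\IA)f=g_\delta$. Remark \ref{remQBVM} shows that, for fixed $\alpha$ and $\beta$, this already rules out a uniformly conditioned diagonalization. We therefore keep the final condition and perturb the source:
\begin{equation}\label{qr}
\partial_t^\gamma u+\IA u=q(t)\tilde f,\qquad \tilde f=(I+\beta^r\IA^r)f_\beta^\delta,\qquad u(\cdot,0)=\phi,\quad u(\cdot,T)=g_\delta .
\end{equation}
Here $\beta>0$ is the regularization parameter and $r\ge1$ is an integer. Equations involving $\IA$ are understood in each of its eigenspaces. In computations, $\IA$ is replaced by a spatial discretization, which has no effect on the time matrix.

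\subsection{A time discretization based on convolution quadrature}

Let $\tau=T/n$ and $t_j=j\tau$. Vectors in $\mathbb C^{n+1}$ are indexed by $j=0,\dots,n$. The unit vectors are $\bm e_j$, and $S$ is the lower shift matrix. We call a function $\rho$ with real Taylor coefficients an \emph{admissible scheme of order $k\ge1$} if it is analytic and injective in a disc $|z|<r_0$ with $r_0>1$, and
\begin{equation}\label{adm}
\rho(e^{-s})=s+O(s^{k+1})\ \ (s\to0),\qquad \sup_{|z|<1}|\arg\rho(z)|<\min\{\pi,\pi/\gamma\}.
\end{equation}
Backward Euler, $\rho=1-z$, and BDF2, $\rho=((2-z)^2-1)/2$, are admissible for every $\gamma\in(0,2)$.

\begin{lemma}
For each $\gamma\in(0,2)$ and $k\ge2$ there is a rational admissible scheme of order $k$.
\end{lemma}
\begin{proof}
Put $x=1-z$ and let $P$ be the Taylor polynomial of degree $k-2$ of $(1+x/\epsilon)^k(-\ln(1-x)-x)/x^2$. Then $\rho=x+x^2P(x)(1+x/\epsilon)^{-k}$ has order $k$. With $x=\epsilon\xi$, the second term equals $\epsilon^2\xi^2P(\epsilon\xi)(1+\xi)^{-k}$, and the coefficients of $P(\epsilon\xi)$ are bounded for $\epsilon\le1$. Hence $d\rho/dx=1+O(\epsilon)$ in the half-plane $\Re x\ge-\epsilon/2$. For small $\epsilon$, it follows that $\rho$ is injective there and that $|\arg\rho|\le\pi/2+O(\epsilon)$ for $|z|<1$.
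\end{proof}

We discretize $dq$ by any weights $\bm\omega\in\mathbb R^{n+1}$ such that
\begin{equation}\label{weights}
\sum_{j=0}^n\big|\omega_j-dq((t_{j-1},t_j])\big|\to0\qquad(n\to\infty).
\end{equation}
The simplest choice is $\omega_0=q(0)$ and $\omega_j=q(t_j)-q(t_{j-1})$. A choice of order $k$ is given in \eqref{high}. Define
\[
G=\rho(S)/\tau,\qquad D=G^\gamma,\qquad \bm h=\rho(S)^{-1}\bm e_0,\qquad \bm q=\rho(S)^{-1}\bm\omega,
\]
with principal powers. The lower triangular Toeplitz matrices $G$ and $D$ approximate $\partial_t$ and $\partial_t^\gamma$. The vectors $\bm h$ and $\bm q$ approximate the functions $1$ and $q$. The convolution quadrature discretization of \eqref{qr} is
\begin{equation}\label{scheme}
(D\otimes I+I\otimes\IA)\bm u=\bm q\otimes\tilde f+D\bm h\otimes\phi,\qquad u_n=g_\delta.
\end{equation}

Suppose that $q(T)\ne0$. Then $q_n\ne0$ for large $n$, by Lemma \ref{low} below. We take as the unknown the deviation from the quasi-steady state, $\bm y=\bm u-\bm q\otimes\IA^{-1}\tilde f$. The final condition gives $\IA^{-1}\tilde f=(g_\delta-y_n)/q_n$, so \eqref{scheme} is equivalent to
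\begin{equation}\label{B}
(B\otimes I+I\otimes\IA)\bm y=\bm b,\qquad
B=D-\frac{(D\bm q)\bm e_n^\T}{q_n},\qquad \bm b=D\bm h\otimes\phi-\frac{D\bm q}{q_n}\otimes g_\delta .
\end{equation}
The time matrix $B$ differs from $D$ only in its last column. It does not depend on $\IA$, $\beta$ or $\delta$.

\subsection{A direct PinT solver based on block diagonalization}

Suppose that $B=VJV^{-1}$, where $J$ is block diagonal with upper triangular blocks of size at most $m$. Then the reconstruction is computed as follows:
\begin{equation}\label{solver}
\begin{aligned}
&\text{(a)}\quad \bm b'=(V^{-1}\otimes I)\bm b, &&\text{(b)}\quad \bm y'=(J\otimes I+I\otimes\IA)^{-1}\bm b',\\
&\text{(c)}\quad \bm y=(V\otimes I)\bm y', &&\text{(d)}\quad f_\beta^\delta=\IA(I+\beta^r\IA^r)^{-1}(g_\delta-y_n)/q_n .
\end{aligned}
\end{equation}
The blocks in step (b) are independent, and each is handled by back substitution. By partial fractions, step (d) consists of $r$ independent shifted solves. Thus \eqref{solver} uses $n+1+r$ shifted elliptic solves in at most $m+1$ parallel rounds. The case $m=1$ is ordinary diagonalization.

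\section{The block diagonalization of $B$ and the condition number of $V$}\label{secDiag}

Throughout, $\rho$ is admissible and \eqref{weights} holds. Positive constants $c,C$ are independent of $n$, and $\asymp$ denotes two-sided bounds with such constants. We write $\langle\bm v,\bm v'\rangle=\tau\sum_jv_jv_j'$ and $\|\bm v\|_\tau^2=\tau\sum_j|v_j|^2$.

The only eigenvalue of $D$ is $\lambda_\infty=(\rho(0)/\tau)^\gamma$. For $\lambda\ne\lambda_\infty$ set
\[
\bm x(\lambda)=(D-\lambda)^{-1}D\bm q,\qquad \bm\ell(\lambda)^\T=\bm e_n^\T(D-\lambda)^{-1},\qquad \chi_\tau(\lambda)=x_n(\lambda)-q_n=\lambda\,\bm\ell(\lambda)^\T\bm q .
\]
The rank-one update formulas give
\begin{equation}\label{SM}
\det(B-\lambda)=-\frac{(\lambda_\infty-\lambda)^{n+1}\chi_\tau(\lambda)}{q_n},\qquad
(B-\lambda)^{-1}=(D-\lambda)^{-1}-\frac{\bm x(\lambda)\bm\ell(\lambda)^\T}{\chi_\tau(\lambda)} .
\end{equation}
We express these quantities through one family of vectors, which we list with its continuous counterpart:
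\[
\bm Y^a(\lambda)=\tau^{-1}G^a(D-\lambda)^{-1}\bm e_0,\qquad Y^a(t;\lambda)=t^{\gamma-a-1}E_{\gamma,\gamma-a}(\lambda t^\gamma),\qquad -1<a<\gamma .
\]
Let $M$ be the lower triangular Toeplitz matrix with first column $\bm\omega$, so that $\|M\|_2\le\sum_j|\omega_j|\le C$. Let $\bm v^{\rm rev}$ be $\bm v$ in reversed order. Since lower triangular Toeplitz matrices commute,
\begin{equation}\label{viaY}
G^\sigma\bm x=M\bm Y^{\gamma-1+\sigma},\qquad \bm\ell^\T G^{-\sigma}\bm v=\langle\bm v^{\rm rev},\bm Y^{-\sigma}\rangle,\qquad \chi_\tau=\sum_{j=0}^n\omega_jY^{\gamma-1}_{n-j}-q_n .
\end{equation}

Put $\zeta(s)=\rho(e^{-\tau s})/\tau$, and identify points $s$ that differ by the period $2\pi i/\tau$. Cauchy's formula gives, for large $s_0$,
\begin{equation}\label{cauchy}
Y_j^a(\lambda)=\frac1{2\pi i}\int_{s_0-i\pi/\tau}^{s_0+i\pi/\tau}\frac{e^{st_j}\zeta(s)^a}{\zeta(s)^\gamma-\lambda}\,ds .
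\end{equation}
Let $\Gamma_\eta=\{s:\Re s=-\eta|\Im s|,\ |\Im s|\le\pi/\tau\}$, and let $\Sigma$ be the part of the strip $|\Im s|\le\pi/\tau$ on or to the right of $\Gamma_{2\eta}$. Under $z=e^{-\tau s}$, the set $\Sigma$ becomes $0<|z|\le e^{2\eta|\arg z|}$. For small $\eta$, the map $\rho$ is bi-Lipschitz on this set. At its points with $|z|\ge1$ we have $|\rho(z)-\rho(z/|z|)|\le C\eta|\rho(z/|z|)|$. We may therefore fix $\eta>0$ and $\theta<\min\{\pi,\pi/\gamma\}$ such that, on $\Sigma\setminus\{0\}$,
\begin{equation}\label{geom}
|\arg s|,\ |\arg\zeta(s)|\le\theta,\qquad |\zeta(s)|\asymp\min\{|s|,1/\tau\},\qquad |\zeta'(s)|\asymp e^{-\tau\Re s},\qquad|\zeta''(s)|\le C\tau .
\end{equation}
In particular, $\zeta^\gamma$ is injective on $\Sigma$ and takes no negative value there.

The first lemma splits $\bm Y^a$ into an exponential and an initial layer.

\begin{lemma}\label{split}
Let $\lambda\notin\{0,\lambda_\infty\}$ and $\Lambda=|\lambda|^{1/\gamma}$. There is a choice of $\Gamma\in\{\Gamma_\eta,\Gamma_{2\eta}\}$, independent of $a$ and $j$, such that
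\begin{equation}\label{Ysplit}
Y_j^a(\lambda)=\Big[\frac{\zeta(w)^{a+1-\gamma}}{\gamma\zeta'(w)}e^{wt_j}\Big]+\Theta_j^a .
\end{equation}
The bracketed term is present exactly when $\lambda=\zeta(w)^\gamma$ for some $w$ to the right of $\Gamma$. Uniformly in $\lambda$,
\begin{gather}
|\Theta_j^a|\le C\Lambda^{a+1-\gamma}\psi_a(\Lambda t_{j+1}),\qquad \psi_a(x):=\int_0^\infty\frac{e^{-cx\xi}\xi^a}{1+\xi^\gamma}\,d\xi,\label{layer}\\
|\Theta_j^{\gamma-1}|\le C\min\{1,(\Lambda t_{j+1})^{-\gamma}\}.\label{layer2}
\end{gather}
The same holds for $Y^a(t;\lambda)$, with $\zeta(s)=s$, infinite contours, and $t$ in place of $t_j$ and $t_{j+1}$.
\end{lemma}
\begin{proof}
In the $z$-plane the two contours meet only at $z=1$, where their tangent rays are distinct. Hence $|\zeta(s)-\zeta(s')|\ge c(|\zeta(s)|+|\zeta(s')|)$ for $s\in\Gamma_\eta$ and $s'\in\Gamma_{2\eta}$. The power map is homogeneous and injective on the closed sector $|\arg\zeta|\le\theta$. By compactness, the same inequality therefore holds for $\zeta^\gamma$. So $\lambda$ cannot be at a small relative distance from both image curves, and on one contour $\Gamma$ we have
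\[
|\zeta(s)^\gamma-\lambda|\ge c(|s|^\gamma+\Lambda^\gamma).
\]
Move the path in \eqref{cauchy} to $\Gamma$. The singularity at $s=0$ is integrable because $a>-1$. At most one pole is crossed, and its residue is the bracketed term. On $\Gamma$ we have $|e^{st_j}|\le Ce^{-c|s|t_{j+1}}$, which gives \eqref{layer}.

Since $\psi_{\gamma-1}(x)\le Cx^{-\gamma}$, it remains to prove \eqref{layer2} when $\Lambda t_{j+1}\le1$. The part of $\Gamma$ in $|s|\le\Lambda$ contributes $O(1)$. On the rest, write
\[
\frac{\zeta^{\gamma-1}}{\zeta^\gamma-\lambda}=\frac1\zeta+\frac{\lambda}{\zeta(\zeta^\gamma-\lambda)} .
\]
The second term contributes at most $C\Lambda^\gamma\int_\Lambda^\infty\xi^{-1-\gamma}d\xi=O(1)$. For the first, join the two pieces of the contour by the arc $|s|=\Lambda$ passing to the right of $0$. The arc contributes $O(1)$, and the completed integral equals $h_j$. These Taylor coefficients of $1/\rho$ are bounded, because its only singularity in $|z|<r_0$ is a simple pole at $1$. The continuous case follows in the same way from the Laplace inversion formula.
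\end{proof}

\begin{lemma}\label{low}
Fix $R>0$. For large $n$ and $|\lambda|\le R$ we have $|Y_j^a(\lambda)|\le Ct_{j+1}^{\gamma-a-1}$. If $n\to\infty$ and $t_j\to t>0$, then $Y_j^a(\lambda)\to Y^a(t;\lambda)$ uniformly for $|\lambda|\le R$. Consequently $q_n\to q(T)$, and $\chi_\tau\to\chi$ locally uniformly.
\end{lemma}
\begin{proof}
Replace the part of $\Gamma_\eta$ in $|s|<R'+1/t_{j+1}$ by a circular arc passing to the right of $0$. If $R'$ is a large constant and $n$ is large, then \eqref{geom} gives $|\zeta|^\gamma\ge2R$ on and to the right of this contour. We may thus use it in \eqref{cauchy}. The integrand is at most $C|e^{st_j}||s|^{a-\gamma}$, and the radius of the arc is comparable to $1/t_{j+1}$. This proves the bound. Since $\zeta(s)\to s$, dominated convergence proves the limit. The last assertions follow from \eqref{weights}, \eqref{viaY} and $q_n=\sum_j\omega_jY_{n-j}^{\gamma-1}(0)$, by dominated convergence with respect to $|dq|$.
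\end{proof}

For large $|\lambda|$ we insert \eqref{Ysplit} into \eqref{viaY}. By \eqref{weights} and \eqref{layer2}, the layers contribute at most
$o(1)+C\int\min\{1,|\lambda|^{-1}(T-t)^{-\gamma}\}\,|dq|(t)$. Since $dq$ has no mass at $T$, we obtain
\begin{equation}\label{chiasym}
\chi_\tau(\lambda)=\Big[\frac{1}{\gamma\zeta'(w)}\sum_{j=0}^n\omega_je^{w(T-t_j)}\Big]-q(T)+o(1)\qquad\text{as }\min\{n,|\lambda|\}\to\infty .
\end{equation}
This formula locates the spectrum of $B$. Write $\Phi(w)=\chi_\tau(\zeta(w)^\gamma)$.

\begin{lemma}\label{boxes}
Let $q(0)q(T)\ne0$. There is $L>0$ such that, for every sufficiently large integer $l_0$ and then all large $n$, the following holds with constants independent of $n$. For the integers $l_0\le l\le2\pi/\tau-l_0$ one can choose $b_l\in[l,l+1/2]$ so that the rectangles
$Q_l=\{w:|\Re w|<L,\ b_l<\Im w<b_{l+1}\}$
between consecutive $b_l$ have these properties:
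\begin{enumerate}
\item[(1)] $|\Phi|\ge c$ on $\partial Q_l$, and $\Phi$ has at most $C$ zeros in $Q_l$;
\item[(2)] at most $C$ eigenvalues of $B$ lie outside the sets $\zeta(Q_l)^\gamma$, and they satisfy $|\lambda|\le C$.
\end{enumerate}
Zeros and eigenvalues are counted with algebraic multiplicity.
\end{lemma}
\begin{proof}
The subdiagonal of $D$ is nonzero because $\rho'(0)\ne0$. Also $(D\bm q)_0=\lambda_\infty\omega_0/\rho(0)\ne0$ for large $n$, because $\omega_0\to q(0)$. Hence $\chi_\tau$ has a pole of order $n+1$ at $\lambda_\infty$. By \eqref{SM}, the eigenvalues of $B$ are exactly the zeros of $\chi_\tau$.

Consider the bracket in \eqref{chiasym}. By \eqref{weights},
\begin{align*}
\Big|\sum_j\omega_je^{-wt_j}-q(0)\Big|&\le o(1)+\int_{(0,T]}e^{-Lt}\,|dq|(t)&&\text{if }\Re w\ge L,\\
\Big|\sum_j\omega_je^{w(T-t_j)}\Big|&\le o(1)+e^{L\tau}\int_{[0,T]}e^{-L(T-t)}\,|dq|(t)&&\text{if }\Re w\le-L.
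\end{align*}
Both integrals tend to zero as $L\to\infty$. By \eqref{geom}, $|\zeta'(w)|\le C$ in the first case and $|\zeta'(w)|\ge c$ in the second. So we can fix $L$ such that, for large $n$, the bracket has modulus at least $2|q(T)|$ in the first case and at most $|q(T)|/4$ in the second. Thus there is $R$ such that
\begin{equation}\label{outside}
|\chi_\tau(\lambda)|\ge|q(T)|/2\quad\text{for }|\lambda|\ge R,\ \text{ unless }\lambda=\zeta(w)^\gamma\text{ with }w\in\Sigma,\ |\Re w|<L .
\end{equation}

Let $U=\{|\Re w|<L+1,\ -1<\Im w<3\}$. For large $l_0$, each translate $il+U$ lies to the right of $\Gamma_\eta$ modulo the period, and $|\zeta|^\gamma\ge R$ on it. The functions $\Phi(il+\cdot)$ are uniformly bounded on $U$ by \eqref{chiasym}. By \eqref{outside}, they have modulus at least $|q(T)|/2$ on $\Re w=\pm L$. They thus form a normal family, and no limit function vanishes identically.

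Each limit function has finitely many zeros in $[-L,L]+i[0,2]$. It is therefore zero-free on some segment $[-L,L]+ib$ with $0\le b\le1/2$. If no uniform constants $c,C$ existed in (1), a convergent subsequence would contradict this fact or Hurwitz's theorem. This proves (1).

By \eqref{outside} and \eqref{geom}, the remaining eigenvalues lie in a fixed disc. Their number is bounded by Lemma \ref{low} and Hurwitz's theorem, since $\chi(-\mu)\to-q(T)\neq0$ as $\mu\to+\infty$.
\end{proof}

The next lemma is a Bessel inequality. It will be applied to both the right and the left eigenvectors.

\begin{lemma}\label{bessel}
In the setting of Lemma \ref{boxes}, let $-1/2<a<\gamma-1/2$. Then
\[
\sum_l\ \sup_{w\in\overline{Q_l}}|\zeta(w)|^{2(\gamma-1-a)}\big|\langle\bm v,\bm Y^a(\zeta(w)^\gamma)\rangle\big|^2\le C\|\bm v\|_\tau^2\qquad\text{for all }\bm v\in\mathbb C^{n+1}.
\]
\end{lemma}
\begin{proof}
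We treat the two terms of \eqref{Ysplit} separately. After multiplication by $|\zeta(w)|^{\gamma-1-a}$, the exponential term contributes at most $C|F(w)|$, where $F(w)=\tau\sum_jv_je^{wt_j}$. Subharmonicity and Parseval's identity give
\[
\sum_l\sup_{\overline{Q_l}}|F|^2\le C\int_{-L-1}^{L+1}\int_0^{2\pi/\tau}|F(x+ib)|^2\,db\,dx\le C\|\bm v\|_\tau^2 .
\]
For the layer, let $v(t)=|v_j|$ on $(t_j,t_{j+1})$, and $v(t)=0$ for $t>t_{n+1}$. On $\overline{Q_l}$ we have $\Lambda=|\zeta(w)|\ge c\,l^*$, where $l^*=\min\{l,2\pi/\tau-l\}\ge1$. Since $\psi_a$ is decreasing, \eqref{layer} shows that the layer contributes at most $CH(c\,l^*)$, where
\[
H(b)=\int_0^\infty\psi_a(bt)v(t)\,dt=\int_0^\infty\psi_a(x)\,b^{-1}v(x/b)\,dx .
\]
The function $H$ is decreasing, so $\sum_lH(c\,l^*)^2\le C\|H\|^2_{L^2(0,\infty)}$. Minkowski's inequality yields
\[
\|H\|_{L^2(0,\infty)}\le\|\bm v\|_\tau\int_0^\infty\psi_a(x)x^{-1/2}dx=C\|\bm v\|_\tau\int_0^\infty\frac{\xi^{a-1/2}}{1+\xi^\gamma}\,d\xi .
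\]
The last integral is finite for the stated range of $a$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $0<\gamma<2$ and $1/2-\gamma<\sigma<1/2$. Let $q$ have bounded variation with $q(0)q(T)\ne0$, let $\rho$ be admissible, and assume \eqref{weights}. There are constants $C,m,n_0$ such that, for $n\ge n_0$, the matrix \eqref{B} satisfies
\[
B=VJV^{-1},\qquad\kappa_2(G^\sigma V)\le C,
\]
where $J$ is block diagonal with upper triangular blocks of size at most $m$. Moreover, the factorization can be chosen so that:
\begin{enumerate}
\item[(1)] if $q$ is absolutely continuous, then at most one block is larger than $1\times1$;
\item[(2)] if $q$ is absolutely continuous and all zeros of $\chi$ are simple, then $J$ is diagonal.
\end{enumerate}
For $\gamma>1/2$, the choice $\sigma=0$ gives $\kappa_2(V)\le C$. For $\gamma\le1/2$, we have $\kappa_2(V)\le Cn^\sigma$.
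\end{theorem}
\begin{proof}
Let $P_l$ be the spectral projection of $G^\sigma BG^{-\sigma}$ for the set $\zeta(Q_l)^\gamma$. These sets are disjoint, and their closures do not contain $\lambda_\infty$. Put $a_1=\gamma-1+\sigma$ and $a_2=-\sigma$. By \eqref{SM} and \eqref{viaY},
\begin{equation}\label{proj}
\langle\bm v',P_l\bm v\rangle=\frac1{2\pi i}\oint_{\partial Q_l}\langle M^\T\bm v',\bm Y^{a_1}\rangle\,\langle\bm v^{\rm rev},\bm Y^{a_2}\rangle\,\frac{\gamma\zeta(w)^{\gamma-1}\zeta'(w)}{\Phi(w)}\,dw ,
\end{equation}
where the vectors $\bm Y^{a_i}$ are evaluated at $\zeta(w)^\gamma$. Both $a_1$ and $a_2$ lie in $(-1/2,\gamma-1/2)$, and
\[
(\gamma-1-a_1)+(\gamma-1-a_2)=\gamma-1 .
\]
Lemmas \ref{boxes} and \ref{bessel} and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{uncond}
\sum_l|\langle\bm v',P_l\bm v\rangle|\le C\|\bm v'\|_\tau\|\bm v\|_\tau .
\end{equation}
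Add the complementary projection $P_*=I-\sum_lP_l$ to the family. Then \eqref{uncond} still holds, and every projection in the family has bounded rank by Lemma \ref{boxes}.

We now use the classical averaging argument for spectral projections \cite{Wermer}. For any choice of signs, $\sum\pm P_l$ has norm at most $C$ and is its own inverse. Averaging $\|\sum\pm P_l\bm v\|_2^2$ over the signs yields
\[
C^{-2}\|\bm v\|_2^2\le\sum_l\|P_l\bm v\|_2^2\le C^2\|\bm v\|_2^2 .
\]
In the range of each projection, choose an orthonormal Schur basis for $G^\sigma BG^{-\sigma}$. Let $W$ have all these vectors as its columns. Then $\|W^{-1}\bm v\|_2^2=\sum_l\|P_l\bm v\|_2^2$, so $\kappa_2(W)\le C^2$. The matrix $V=G^{-\sigma}W$ gives the required factorization.

To prove (1), let $|\Re w|\le L+1$ and $0<\Im w<2\pi/\tau$, and put $b^*=\min\{\Im w,2\pi/\tau-\Im w\}$. The partial sums of $e^{-wt_j}$ are at most $C/(\tau b^*)$. Approximate $q'$ in $L^1$ by a $C^1$ function and sum by parts. With \eqref{weights}, this shows that $\sum_j\omega_je^{-wt_j}\to q(0)$ as $n,b^*\to\infty$. Hence \eqref{chiasym} becomes
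\[
\Phi(w)=\frac{q(0)e^{wT}}{\gamma\zeta'(w)}-q(T)+o(1).
\]
Cauchy's estimate and $\zeta''=O(\tau)$ give $\Phi'=T(\Phi+q(T))+o(1)$ for $|\Re w|\le L$. If $l_0$ and $n$ are large, every zero of $\Phi$ in a rectangle $Q_l$ thus satisfies $|\Phi'|\ge T|q(T)|/2$. The residues in \eqref{proj} split $P_l$ into a bounded number of rank-one spectral projections. Lemma \ref{bessel} gives \eqref{uncond} for this finer family, and the same averaging proves (1).

Under the assumption in (2), Lemma \ref{low} shows that $|\chi_\tau'|\ge c$ at the eigenvalues belonging to $P_*$. Their spectral projections $G^\sigma\bm x\bm\ell^\T G^{-\sigma}/\chi_\tau'$ have rank one and norm at most $C\|\bm Y^{a_1}\|_\tau\|\bm Y^{a_2}\|_\tau$. This is bounded by Lemma \ref{low}, because $\gamma-a_i-1>-1/2$. There are boundedly many of them, so $P_*$ can also be split without losing \eqref{uncond}.

Finally, conjugating $G^{\pm\sigma}$ by $\operatorname{diag}(e^{-t_j})$ gives the Toeplitz matrix with symbol $\zeta(1+ib)^{\pm\sigma}$, $b\in\mathbb R$. Since $c\le|\zeta(1+ib)|\le C/\tau$, we get $\kappa_2(G^\sigma)\le Cn^\sigma$ for $\sigma>0$. This proves the last assertion.
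\end{proof}

For $q\equiv1$ we have $\chi(\lambda)=E_\gamma(\lambda T^\gamma)-1$. The following lemma verifies the hypothesis of part (2) for diffusion and subdiffusion.

\begin{lemma}\label{ML}
For $0<\gamma\le1$, all complex roots of $E_\gamma(\lambda)=1$ are simple.
\end{lemma}
\begin{proof}
The case $\gamma=1$ is clear, so let $\gamma<1$. On the real axis $E_\gamma'>0$, by the series for $\lambda\geq0$ and by complete monotonicity for $\lambda<0$. By symmetry, it suffices to consider $\lambda=\Lambda^\gamma e^{i\vartheta}$ with $\Lambda>0$ and $0<\vartheta<\pi$. For $\vartheta\ne\pi\gamma$, collapsing the inversion contour onto the negative axis, as in \cite{GM}, gives
\[
E_\gamma(\lambda t^\gamma)=\Big[\frac{e^{wt}}\gamma\Big]-\frac{\sin\pi\gamma}\pi\int_0^\infty\frac{e^{-xt}}{N(x)}\frac{dx}x,\qquad N(x)=\frac{x^\gamma}\lambda+\frac\lambda{x^\gamma}-2\cos\pi\gamma .
\]
Here $w=\Lambda e^{i\vartheta/\gamma}$, and the bracket is present only for $\vartheta<\pi\gamma$. Put $p=w$ if $\vartheta\le\pi\gamma$ and $p=-\Lambda$ otherwise. Combining this formula with its $t$-derivative at $t=1$ removes the bracket:
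\begin{equation}\label{MLid}
1-E_\gamma(\lambda)+\frac{\gamma\lambda}pE_\gamma'(\lambda)=1+\frac{\sin\pi\gamma}\pi\int_0^\infty e^{-x}\,\frac{1+x/p}{N(x)}\,\frac{dx}x .
\end{equation}
We show that the right side has negative imaginary part, which excludes a multiple root.

If $\vartheta>\pi\gamma$, then $\Im N(x)=((\Lambda/x)^\gamma-(x/\Lambda)^\gamma)\sin\vartheta$ has the same sign as $1+x/p=1-x/\Lambda$. So the integrand has negative imaginary part for $x\ne\Lambda$.

If $\vartheta\le\pi\gamma$, then $N(x)/(1+x/p)=\Psi(w/x)$, where
\[
\Psi(\xi)=\frac{\xi^{1-\gamma}(1-e^{-i\pi\gamma}\xi^\gamma)(1-e^{i\pi\gamma}\xi^\gamma)}{1+\xi}.
\]
This function is analytic in the upper half-plane and continuous on its closure, the singularity at $-1$ being removable. There it vanishes only at $0$, and $|\Psi(\xi)|$ is comparable to $|\xi|^{1-\gamma}$ near $0$ and to $|\xi|^\gamma$ near infinity. In particular, \eqref{MLid} extends to $\vartheta=\pi\gamma$ by dominated convergence. The function $\Psi$ is real on the positive axis. On the negative axis,
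\[
\Psi(-y)=y^{1-\gamma}\,\frac{1-y^\gamma}{1-y}\,\big(e^{i\pi(1-\gamma)}+y^\gamma e^{i\pi\gamma}\big),\qquad y>0,
\]
has positive imaginary part. Since $\Psi$ grows sublinearly, the Phragm\'en--Lindel\"of principle gives $\Im\Psi(\xi)>0$ for $0<\arg\xi\le\pi$. The integrand again has negative imaginary part.
\end{proof}

\begin{corollary}\label{const}
Let $q\equiv1$ and $0<\gamma\le1$. For every admissible scheme and all large $n$, the matrix $B$ is diagonalizable. Its eigenvector matrix can be chosen with $\kappa_2(V)=O(1)$ if $\gamma>1/2$, and with $\kappa_2(V)=O(n^{1/2-\gamma+\epsilon})$ for any given $\epsilon>0$ if $\gamma\le1/2$.
\end{corollary}

\begin{remark}
The exponent $1/2-\gamma$ cannot be lowered for this matrix. The spectral projection of $B$ at $\lambda=0$ has norm $\|\bm q\|_\tau\|\bm Y^0(0)\|_\tau/|\chi_\tau'(0)|$, and $Y_0^0(0)=\rho(0)^{-\gamma}\tau^{\gamma-1}$. Hence every eigenvector matrix in Corollary \ref{const} satisfies $\kappa_2(V)\ge cn^{1/2-\gamma}$.
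\end{remark}

\section{The necessity of the endpoint condition}\label{secNec}

We now show that the endpoint condition comes from the ISP itself and not from our scheme. Let $1/2<\gamma<2$, and let $\CR(\lambda)$ be convolution with $Y^0(\cdot;\lambda)\in L^2(0,T)$. If $\chi(\lambda)\ne0$ and $F\in L^2(0,T)$, then there is a unique constant $f$ for which the solution of $\partial_t^\gamma u-\lambda u=qf+F$ with zero initial data satisfies $u(T)=0$. This solution is
\begin{equation}\label{K}
\CK(\lambda)F=\CR(\lambda)F-\frac{(\CR(\lambda)F)(T)}{(\CR(\lambda)q)(T)}\,\CR(\lambda)q .
\end{equation}
The operator $\CK(\lambda)$ is compact on $L^2(0,T)$, and $\CK(\lambda)q=0$. By uniqueness, it satisfies the resolvent identity $\CK(\lambda)-\CK(\lambda')=(\lambda-\lambda')\CK(\lambda)\CK(\lambda')$.

Put $x(t;\lambda)=\int_{[0,t]}E_\gamma(\lambda(t-s)^\gamma)\,dq(s)$. Then $\lambda\CR(\lambda)q=x-q$. So $\CK(\lambda)F$ differs by a multiple of $q$ from
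\[
\CK_0(\lambda)F=\CR(\lambda)F-\frac{(\CR(\lambda)F)(T)}{\chi(\lambda)}\,x(\cdot;\lambda).
\]

Fix $\lambda_0$ with $\chi(\lambda_0)\ne0$. Let $B_n$ be any square matrices, each representing an operator on a finite-dimensional subspace of $L^2(0,T)$ in an orthonormal basis. We call $(B_n)$ a \emph{norm-convergent time discretization} if:
\begin{itemize}
\item the operators $(B_n-\lambda_0)^{-1}$, extended by zero, converge in operator norm to some $\widetilde\CK$;
\item the range of $\widetilde\CK-\CK(\lambda_0)$ lies in a finite-dimensional space $Z$ with $q\in Z$ and $\CK(\lambda_0)Z\subset Z$.
\end{itemize}
The space $Z$ allows changes of the unknown, such as the passage from $\bm u$ to $\bm y$. No structure or order of accuracy is imposed. We call $(B_n)$ \emph{uniformly conditioned} if $B_n=V_nJ_nV_n^{-1}$ with $J_n$ block diagonal, where both $\kappa_2(V_n)$ and the largest block size $m_n$ are bounded.

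\begin{theorem}\label{necessary}
Let $1/2<\gamma<2$, and let $q$ be absolutely continuous with $(q(0),q(T))\ne(0,0)$. A uniformly conditioned norm-convergent time discretization exists if and only if $q(0)q(T)\ne0$. If $q(0)q(T)=0$, then $m_n+\kappa_2(V_n)\to\infty$ for every norm-convergent time discretization and every choice of block diagonalizations.
\end{theorem}
\begin{proof}
Suppose that $q(0)q(T)\ne0$. Identify $\mathbb C^{n+1}$ with the step functions on $n+1$ equal cells of $(0,T)$. By \eqref{SM}, \eqref{viaY} and Lemma \ref{low}, the integral kernel of $(B-\lambda_0)^{-1}$ converges almost everywhere to that of $\CK_0(\lambda_0)$. It is dominated by the square-integrable function $C(1+|t-s|^{\gamma-1}+(T-s)^{\gamma-1})$. Hence \eqref{B} is norm-convergent with $Z=\operatorname{span}\{q\}$. It is uniformly conditioned by Theorem \ref{main}.

Now suppose that exactly one of $q(0),q(T)$ vanishes, and that $m_n\le m$ and $\kappa_2(V_n)\le\kappa$ along a subsequence. We show that the resolvent grows exponentially in discs free of eigenvalues, whereas bounded blocks permit only polynomial growth.

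\emph{Step 1: the high-frequency limit.} Fix $R\ge1$. For $b\in(2\pi/T)\mathbb N$ and $|z|\le2R$ put $\lambda_b(z)=(ib)^\gamma+\gamma(ib)^{\gamma-1}z$. Then $\lambda_b(z)=w^\gamma$ with $w=ib+z+O(1/b)$. Since $\gamma>1/2$, Minkowski's inequality gives $\psi_0\in L^2(0,\infty)$. By the continuous case of Lemma \ref{split} and the Riemann--Lebesgue lemma, as $b\to\infty$,
\begin{gather*}
\gamma w^{\gamma-1}e^{-ibt}Y^0(t;\lambda_b(z))\to e^{zt},\qquad e^{-ibt}x(t;\lambda_b(z))\to q(0)e^{zt}/\gamma\qquad\text{in }L^2(0,T),\\
\chi(\lambda_b(z))\to q(0)e^{zT}/\gamma-q(T).
\end{gather*}
These limits are uniform in $z$, and the last one has no zeros. Let $U_b$ be multiplication by $e^{ibt}$. It follows that $\gamma w^{\gamma-1}U_b^{-1}\CK_0(\lambda_b(z))U_b$ converges in norm to the operator
\[
(\CL(z)F)(t)=\begin{cases}\displaystyle\int_0^te^{z(t-s)}F(s)\,ds,&\text{if }q(0)=0,\\[2ex]
\displaystyle-\int_t^Te^{z(t-s)}F(s)\,ds,&\text{if }q(T)=0.\end{cases}
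\]
Let $\Pi$ be the orthogonal projection onto $Z^\perp$, so that $\Pi\CK=\Pi\CK_0$. We have $\|(I-\Pi)U_b\CL(z)\|\to0$, because $U_b\to0$ weakly, $I-\Pi$ has finite rank and $\CL(z)$ is compact. Therefore
\begin{equation}\label{limit}
\gamma b^{\gamma-1}\|\Pi\CK(\lambda_b(z))\|\to\|\CL(z)\|\qquad\text{uniformly for }|z|\le2R .
\end{equation}

\emph{Step 2: convergence of the discrete resolvents.} Let $b$ be large and $\lambda=\lambda_b(z)$ with $|z|\le2R$. Then $\chi(\lambda)\ne0$, so $I-(\lambda-\lambda_0)\CK(\lambda_0)$ is invertible. The operators $\widetilde\CK$ and $\CK(\lambda_0)$ leave $Z$ invariant and induce the same operator on $L^2(0,T)/Z$. On $Z$, the operator $I-(\lambda-\lambda_0)\widetilde\CK$ is singular for only finitely many $\lambda$. For large $b$ it is thus invertible on the whole space, and
\[
\Pi\widetilde\CK\big(I-(\lambda-\lambda_0)\widetilde\CK\big)^{-1}=\Pi\CK(\lambda).
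\]
Fix such a $b$. For large $n$, norm convergence implies that $B_n$ has no eigenvalue $\lambda_b(z)$ with $|z|\le2R$. It also implies that $\Pi(B_n-\lambda_b(z))^{-1}\to\Pi\CK(\lambda_b(z))$ uniformly in this disc.

\emph{Step 3: polynomial growth.} The resolvent of one block of $J_n$ at $\lambda_b(z)$ has the form $N(z)/p(z)$. Here $N$ is a matrix polynomial of degree less than $m$, and $p$ is a scalar polynomial of degree at most $m$ with no zeros in $|z|\le2R$. Let $|z_1|=R$. Factoring $p$ gives $|p(z)/p(z_1)|\le3^m$ for $|z|=1$. For any vector $\bm v$, Parseval's identity applied to $\bm v^*N(z)$ then gives
\[
\Big\|\frac{\bm v^*N(z_1)}{p(z_1)}\Big\|_2^2\le m(3R)^{2m}\,\frac1{2\pi}\int_{|z|=1}\Big\|\frac{\bm v^*N(z)}{p(z)}\Big\|_2^2\,|dz| .
\]
Sum over the blocks and undo the similarity. The same inequality follows for $\bm v^*(B_n-\lambda_b(z))^{-1}$, with an additional factor $\kappa^2$. Apply it to the functionals defined by unit vectors in $Z^\perp$. Let $n\to\infty$ using Step 2, and then let $b\to\infty$ using \eqref{limit}. We obtain
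\[
\|\CL(z_1)\|\le\kappa\sqrt m\,(3R)^m\max_{|z|=1}\|\CL(z)\|\qquad\text{whenever }|z_1|=R\ge1 .
\]
Take $z_1=R$ if $q(0)=0$ and $z_1=-R$ if $q(T)=0$. Testing with constant functions gives $\|\CL(z_1)\|\ge(e^{RT}-1-RT)/(TR^2)$. For large $R$ this is a contradiction.
\end{proof}

For the heat equation we can also treat factors that vanish at both endpoints.

\begin{corollary}\label{balance}
Let $\gamma=1$ and $q\in W^{N+1,1}(0,T)$ with an integer $N\ge0$. Suppose that $q^{(l)}(0)=q^{(l)}(T)=0$ for $l<N$, and that $q^{(N)}(0)$ and $q^{(N)}(T)$ are not both zero. Then a uniformly conditioned norm-convergent time discretization exists if and only if $q^{(N)}(0)q^{(N)}(T)\ne0$. In particular, if $q\not\equiv0$ is real-analytic on $[0,T]$, one exists if and only if $q$ vanishes to the same order, possibly zero, at $0$ and at $T$.
\end{corollary}
\begin{proof}
Write $\CR=\CR(\lambda_0)$, and let $\CK_q$ be the operator \eqref{K} at $\lambda_0$ for the factor $q$. For $l<N$ we have $\CR q^{(l+1)}=\lambda_0\CR q^{(l)}+q^{(l)}$. Thus $\CR q^{(N)}-\lambda_0^N\CR q$ lies in $Z_N=\operatorname{span}\{q,\dots,q^{(N)}\}$ and vanishes at $T$. Also $\lambda_0\ne0$, because $\chi(0)=0$. Hence $\CK_{q^{(N)}}$ is defined, and $\CK_q-\CK_{q^{(N)}}$ has its range in $Z_N$.

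The relations $\CK_qq=0$ and $\CK_q(q^{(l+1)}-\lambda_0q^{(l)})=q^{(l)}$ for $l<N$ now show that $Z_N$ is invariant under both operators. Replacing $Z$ by $Z+Z_N$, we see that $q$ and $q^{(N)}$ have the same norm-convergent time discretizations. Apply Theorem \ref{necessary} to $q^{(N)}$.
\end{proof}

\begin{remark}\label{remQBVM}
For fixed $\alpha$ and $\beta>0$, the QBVM of \cite{JLW} has the time operator $(u,f)\mapsto(u'-f,\ \alpha f+u(T)/\beta)$ on $L^2(0,T)\oplus\mathbb C$, with $u(0)=0$. Its resolvent maps $(F,f_0)$ to
\[
u=\CR(\lambda)(F+f),\qquad f=\frac{\beta f_0-(\CR(\lambda)F)(T)}{\beta(\alpha-\lambda)+(e^{\lambda T}-1)/\lambda}.
\]
At $\lambda=ib+z$ this is $(\CR(\lambda)\oplus0)+O(1/b)$. Steps 1--3 therefore apply with $\Pi=I$. No discretization whose resolvent converges in norm to this one is uniformly conditioned.
\end{remark}

\section{Convergence analysis}\label{secConv}

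The time discretization enters the reconstruction error through
\[
\varepsilon_\tau=\sup_{\mu>0}\Big(|\chi_\tau(-\mu)-\chi(-\mu)|+\mu\big|Y_n^{\gamma-1}(-\mu)-E_\gamma(-\mu T^\gamma)\big|\Big).
\]
For $q\in C^{k+3}[0,T]$, let $\tilde q$ be the remainder after its Taylor polynomial of degree $k+3$ at $0$, and define the weights
\begin{equation}\label{high}
\bm\omega=\sum_{l=0}^{k+3}q^{(l)}(0)\,G^{-l}\bm e_0+\tau\big(\tilde q'(t_j)\big)_{j=0}^n .
\end{equation}
The only singularity of $\rho^{-l}$ in $|z|<r_0$ is a pole at $1$, with leading part $(1-z)^{-l}$. So the $j$-th entry of $G^{-1}\bm e_0$ is $\tau+O(\tau e^{-cj})$. For $l\ge2$, that of $G^{-l}\bm e_0$ is $\tau t_j^{l-1}/(l-1)!+O(\tau^2)$. Hence \eqref{high} satisfies \eqref{weights}, and Section \ref{secDiag} applies to these weights.

\begin{lemma}\label{consist}
For every admissible scheme and all weights satisfying \eqref{weights}, we have $\varepsilon_\tau\to0$. If the scheme has order $k$, $q\in C^{k+3}[0,T]$, and \eqref{high} is used, then $\varepsilon_\tau=O(\tau^k)$.
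\end{lemma}
\begin{proof}
We follow \cite{Lubich}, keeping the constants uniform in $\mu$. Fix $\theta'$ with $\theta<\theta'<\min\{\pi,\pi/\gamma\}$. Let $F$ be analytic in $|\arg s|<\theta'$ with $|F(s)|\le C|s|^{-\nu}$ for some real $\nu$. For $s\in\Sigma$ with $0<|s|\le C/\tau$,
\begin{equation}\label{symb}
|F(\zeta(s))-F(s)|\le C|s|^{-\nu}|\tau s|^k .
\end{equation}
This follows from \eqref{adm} and Cauchy's estimate when $|\tau s|$ is small, and from \eqref{geom} otherwise. Multiply by $e^{sT}$ and integrate over $\Gamma_\eta$, with its part in $|s|<1$ replaced by an arc. The tails of the infinite contour are exponentially small. If $\check F$ denotes the inverse Laplace transform, we get
\begin{equation}\label{cq}
|\tau^{-1}\bm e_n^\T F(G)\bm e_0-\check F(T)|\le C\tau^k .
\end{equation}
The choice $F=\mu s^{\gamma-1}/(s^\gamma+\mu)$, $\nu=1-\gamma$, bounds the second term of $\varepsilon_\tau$ by $C\tau^k$. The first term tends to zero by Lemma \ref{low} for bounded $\mu$. For large $\mu$, use $\chi(-\mu)\to-q(T)$ and \eqref{chiasym}, in which the bracket is absent.

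For the second assertion, put $F_\mu(s)=\mu/(s(s^\gamma+\mu))$, so that $|F_\mu(s)|\le C/|s|$. Then
\[
-\chi_\tau(-\mu)=\tau^{-1}\bm e_n^\T F_\mu(G)\bm\omega,\qquad-\chi(-\mu)=\int_{[0,T]}\check F_\mu(T-t)\,dq(t).
\]
The Taylor terms in \eqref{high} are covered by \eqref{cq} with $F=s^{-l}F_\mu$. Extend $\tilde q'$ to a compactly supported $C^{k+2}$ function on $\mathbb R$ that vanishes for $t<0$, and let $P$ be its Laplace transform. On $\Re s=1$ we have $|P(s)|\le C|s|^{-k-2}$. By Laplace inversion, the remaining error equals
\[
\frac1{2\pi i}\int_{\Re s=1}e^{sT}\big(F_\mu(\zeta(s))-F_\mu(s)\big)P(s)\,ds .
\]
The difference in parentheses is at most $C|\tau s|^k$. For $|\Im s|\le\pi/\tau$ this follows from \eqref{symb}, and elsewhere both terms are bounded. So the integral is $O(\tau^k)$.
\end{proof}

By \eqref{chi}, the source is uniquely determined exactly when $\chi(-\mu)\ne0$ for every eigenvalue $\mu$ of $\IA$. This holds, for instance, if $\gamma\le1$ and $0\le q\not\equiv0$, because then $Y^0(t;-\mu)>0$.

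\begin{theorem}\label{rate}
Let $q(T)\ne0$, and suppose that $\chi(-\mu)\ne0$ for every eigenvalue $\mu$ of $\IA$. Let $\|\IA^{p/2}f\|_2\le E_f$ with $0<p\le2r$. Then \eqref{B} is uniquely solvable for all large $n$. With $\beta=(\delta/E_f)^{2/(p+2)}$, the reconstruction in \eqref{solver} satisfies
\[
\|f_\beta^\delta-f\|_2\le CE_f^{\frac2{p+2}}\delta^{\frac p{p+2}}+C\varepsilon_\tau\big(\|\phi\|_2+\|f\|_2\big),
\]
where $C$ is independent of $n$, $\delta$, $\phi$ and $f$.
\end{theorem}
\begin{proof}
Since $\chi(-\mu)\to-q(T)$, the function $|\chi(-\mu)|$ is bounded below on the spectrum of $\IA$. By Lemma \ref{consist}, so is $|\chi_\tau(-\mu)|$ for large $n$. Solvability follows from \eqref{SM}. The scheme \eqref{scheme} gives $g_\delta=Y_n^{\gamma-1}(-\IA)\phi-\IA^{-1}\chi_\tau(-\IA)\tilde f$. Subtracting \eqref{chi}, we find
\[
-\chi_\tau(-\IA)(\tilde f-f)=\IA(g_\delta-g)+\IA\big(E_\gamma(-T^\gamma\IA)-Y_n^{\gamma-1}(-\IA)\big)\phi+(\chi_\tau-\chi)(-\IA)f .
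\]
Now use $f_\beta^\delta-f=(I+\beta^r\IA^r)^{-1}(\tilde f-f-\beta^r\IA^rf)$ together with
\[
\frac{\mu}{1+(\beta\mu)^r}\le\frac1\beta,\qquad\frac{(\beta\mu)^r}{1+(\beta\mu)^r}\le(\beta\mu)^{p/2}.
\]
The error is at most $C\delta/\beta+\beta^{p/2}E_f+C\varepsilon_\tau(\|\phi\|_2+\|f\|_2)$. The stated $\beta$ balances the first two terms.
\end{proof}

\begin{remark}
The exponent $p/(p+2)$ is the optimal one under this source condition \cite{EHN}. Raising $r$ to accommodate a larger $p$ only adds independent solves to step (d). It changes neither $B$ nor $V$.
\end{remark}

\section{Examples}\label{secEx}

The following examples are worked out analytically. In all of them $\gamma=T=1$.

\textbf{Example 1.} Take $q\equiv1$, $\bm\omega=\bm e_0$ and backward Euler. Then $B=(I-S-\bm e_0\bm e_n^\T)/\tau$ is circulant, as expected from the nonlocal formulation in \cite{AA}. The matrix $V$ is the unitary Fourier matrix, so $\kappa_2(V)=1$ and steps (a) and (c) are FFTs.

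\textbf{Example 2.} Let $q$ be absolutely continuous, positive and nondecreasing, with $\int_0^1q\,dt<2q(0)$. For $\Re\lambda<0$ we have $|\int e^{\lambda(1-t)}dq(t)|<q(1)$, so $\chi(\lambda)\ne0$. For $\Re\lambda\ge0$,
\[
|e^{-\lambda}\chi'(\lambda)|\ge q(0)-\int_0^1(1-t)q'(t)\,dt=2q(0)-\int_0^1q\,dt>0 .
\]
All zeros of $\chi$ are therefore simple, and $B$ is diagonalizable with $\kappa_2(V)=O(1)$ for large $n$. This covers $q(t)=e^{-t}+\ln(1+t)+t^2$, which was tested numerically in \cite[Example 5]{JLW}. Indeed, it is nondecreasing, with $q(0)=1$ and $\int_0^1q\,dt<1.36$.

\textbf{Example 3.} The smooth positive factor $q(t)=1-\frac34\cos2\pi t$ gives
\[
\chi(\lambda)=\frac{(e^\lambda-1)(\lambda^2+16\pi^2)}{4(\lambda^2+4\pi^2)},
\]
which has double zeros at $\pm4\pi i$. By Lemma \ref{low}, $B$ has eigenvalues $\lambda_n\to4\pi i$ with $\chi_\tau'(\lambda_n)\to0$, while $\|\bm x(\lambda_n)\bm\ell(\lambda_n)^\T\|_2$ has a positive limit. By \eqref{SM}, either $\lambda_n$ is defective or its spectral projection has norm at least $c/|\chi_\tau'(\lambda_n)|$. Thus $B$ has no diagonalization with bounded condition number. Theorem \ref{main}(1) restores $\kappa_2(V)=O(1)$ with a single block of bounded size.

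\section{Conclusions}\label{secEnd}

When $q(0)q(T)\ne0$, the ISP \eqref{isp} has a direct PinT solver with a bounded number of parallel rounds. For $\gamma>1/2$, the condition number of its time transformation is bounded independently of the time step and the noise level. This is compatible with high-order time stepping and, when the source is unique, with optimal convergence rates. For $\gamma>1/2$ and absolutely continuous $q$, vanishing at exactly one endpoint makes such a bound impossible for every norm-convergent time discretization.

The constants $C$ and $m$ come from compactness arguments and are not explicit. Applying $V$ as a dense matrix costs $O(n^2)$ operations per spatial unknown, and we have not studied faster transforms or spatial discretization errors. The converse does not cover $\gamma\le1/2$, factors that are not absolutely continuous, or fractional equations with $q(0)=q(T)=0$. It also does not restrict solvers of a different kind, such as contour quadrature or preconditioned iterations.

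\end{document}
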